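# Efficient LLM Evaluation from Sparse Preference Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leaderboards for large language models (LLMs) fit many parameters to unevenly collected preference data. With $p$ parameters and $n$ labels, maximum likelihood and debiased machine learning can need $n\gg p^2$ before their confidence intervals are valid. We show that a nearly linear number of labels suffices. For logistic preference models with arbitrary features, we construct a polynomial-time estimator that is asymptotically normal and efficient whenever the largest leverage of the design is $o(\log^{-6}n)$. (i) For the Bradley–Terry model, this gives efficient inference on every comparison graph whose edges have polylogarithmically small effective resistance. (ii) Under i.i.d. sampling, the model may be misspecified. (iii) The result extends to nonlinear ranking scores without an $n^{-1/4}$ nuisance rate. (iv) The variance of the oracle labeling policy is attained with $p$ times a polylogarithmic number of labels. The leverage condition is optimal up to the power of the logarithm: at leverage of order $1/\log n$, every estimator can miss the efficient rate by a polynomial factor.

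## 1 Introduction

LLM leaderboards turn pairwise votes into scores with confidence intervals (Chiang et al., 2024). As they add models, prompt categories and automated judges, the number of fitted parameters grows. Most combinations of a prompt and a model pair are never labeled.

Frauen et al. (2026) proposed DMLRank, which uses debiased machine learning (DML) for efficient inference on *generalized average ranking scores* (GARS). For large leaderboards, this theory and its alternatives have three **limitations**. ***(i)*** DML needs the preference probabilities to be learned at rate $o(n^{-1/4})$. With $p$ free parameters, this means $p\ll\sqrt n$. ***(ii)*** DMLRank needs overlap for every pair of models, which its authors name as a key limitation. ***(iii)*** Guarantees for maximum likelihood with many models need a well-expanding comparison graph or many repetitions. Without such conditions, its bias can exceed its standard error.

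For least squares, the corresponding question has a classical answer: all contrasts are asymptotically normal once the largest leverage tends to zero (Huber, 1973). In this paper, we prove a counterpart for preference models, and thus for logistic regression with an arbitrary design.

Our approach is to run gradient descent in an algebra in which no batch of data can be multiplied by itself. This removes the bias up to logarithmic order. To keep the resulting expansion from diverging, we re-center it on fresh data after every step.

Our **contributions** are: (i) an estimator that is efficient under a leverage condition, with no further assumption on the geometry of the design; (ii) a lower bound showing that this condition is nearly necessary; and (iii) a labeling procedure that attains the optimal variance at a nearly linear budget.

## 2 Related work

**Ranking with many items.** Asymptotic normality in the Bradley–Terry (BT) model is known for complete graphs (Simons & Yao, 1999) and sparse Erdős–Rényi graphs (Gao et al., 2023). For general graphs, Hendrickx et al. (2020) identified the role of effective resistance, given sufficiently many repetitions per edge. Entrywise bounds under further spectral or sample-size conditions are due to Li et al. (2022), Chen (2023) and Yang et al. (2024). We need only small resistances across the compared pairs. On Erdős–Rényi graphs, the earlier results need fewer logarithms than ours.

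**Inference with many parameters.** Bias from many nuisance parameters goes back to Neyman & Scott (1948). General normality results for maximum likelihood require roughly $p^2\ll n$ (Portnoy, 1988; He & Shao, 2000). The jackknife reaches roughly $p^{3/2}\ll n$ (Lin et al., 2024). Sur & Candès (2019) allow $p\asymp n$ for Gaussian designs. To our knowledge, no earlier estimator is efficient for all logistic designs with leverage at most $n^{-c}$ when $c>0$ is small.

**Higher-order debiasing.** Estimating Taylor terms on independent subsamples is an established idea. It underlies higher-order influence functions (Robins et al., 2008; Liu et al., 2026), smooth functional estimation (Koltchinskii & Li, 2023) and higher-order orthogonalization (Bonhomme et al., 2024). Our algebra is that of hyper-dual numbers from automatic differentiation (Fike & Alonso, 2011). The new ingredient is the repeated re-centering, which removes the need for an accurate preliminary estimator.

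**LLM evaluation.** Recent work treats low-rank score structure (Li et al., 2026), adaptively collected feedback (Sargent et al., 2026) and the number of repeated comparisons needed under unrestricted heterogeneity (Aiyer & Shao, 2026). We allow arbitrary features and require no repeated comparisons.

## 3 Problem setting

**Setting.** We observe $(z_i,y_i)$ for $i=1,\dots,n$. The label $y_i\in[0,1]$ records a preference, with $1/2$ for a tie. The feature vector $z_i$ lies in a known finite set $\mathcal Z\subset\mathbb R^p$. Let $\sigma(t)=1/(1+e^{-t})$. We cover two sampling schemes.

- **(F) Fixed design.** The $z_i$ are deterministic, and the $y_i$ are independent with $\mathbb E y_i=\sigma(z_i^\top\beta)$. One may take $\mathcal Z=\{z_1,\dots,z_n\}$. Conditioning on the features also covers continuous random designs.
- **(R) Random design without a model.** The observations are i.i.d. from an unknown law, and $\beta$ is the projection parameter defined by $\mathbb E[z\{y-\sigma(z^\top\beta)\}]=0$.

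Throughout, we assume that for a known constant $B$,
$$\max_{z\in\mathcal Z}|z^\top\beta|\le B. \tag{1}$$

**Running example: LLM evaluation.** In the BT model with $K$ LLMs, a comparison of $j$ and $k$ has $z=e_j-e_k$, with one score fixed at zero. Condition (1) then restricts only the score gaps of compared pairs. For a prompt $x$ with representation $\varphi(x)$, contextual scores $r_j(x)=\varphi(x)^\top\beta_j$ correspond to $z(x,j,k)=(e_j-e_k)\otimes\varphi(x)$. Position effects and outputs of pre-trained judges can be appended as features. Score differences, and their averages over a prompt pool, have the form $a^\top\beta$.

**Leverage and efficiency.** Write $\bar{\mathbb E}f=n^{-1}\sum_i\mathbb E f(z_i,y_i)$ and
$$\Sigma=\bar{\mathbb E}[zz^\top],\qquad H=\bar{\mathbb E}[zz^\top\sigma'(z^\top\beta)],\qquad \Omega=\bar{\mathbb E}[zz^\top\{y-\sigma(z^\top\beta)\}^2].$$
We assume that $\Sigma$ is invertible and define
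$$h=\max_{z\in\mathcal Z}z^\top(n\Sigma)^{-1}z,\qquad L=\log(n+|\mathcal Z|).$$
The *leverage* $h$ is at least $p/n$, and it is of that order for balanced designs. If $\mathcal Z$ has polynomial size, then $L\asymp\log n$.

The benchmark variance for $a^\top\beta$ is
$$V_a=a^\top H^{-1}\Omega H^{-1}a/n.$$
Under (F) with binary labels, $\Omega=H$ and $V_a$ is the Cramér–Rao bound. Under (R), it is the nonparametric efficiency bound, with efficient influence function
$$\phi_a(z,y)=a^\top H^{-1}z\{y-\sigma(z^\top\beta)\}.$$

**Research questions.**

1. How can bias be removed when the fitted probabilities converge only logarithmically fast? (Sec. 4)
2. How small must $h$ be for efficient inference? (Sec. 5)
3. At what budget is the variance of an optimal labeling policy attainable? (Sec. 6)

## 4 Re-centered debiasing

### 4.1 Motivation

**Why maximum likelihood fails.** Arrange $K$ models in a path. Compare each adjacent pair $m_0\gg\log K$ times, with win probability $\mu\ne1/2$. By the usual second-order expansion, each estimated log-odds has bias about $(2\mu-1)/\{2m_0\mu(1-\mu)\}$. The estimated gap between the two ends thus has bias of order $K/m_0$ and standard error of order $\sqrt{K/m_0}$. The bias is negligible only if $n\gg K^2$.

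**Why a Taylor correction is not enough.** On a path, each edge can be debiased separately. A general design may have no repetitions, so we must pool observations by a regression. Regression is stable in mean square, but not in the maximum norm. Many small errors can add up to a large error in one fitted logit, and a Taylor expansion at that logit then diverges.

### 4.2 Formulation

Let $\mathcal A$ be the commutative real algebra generated by $\varepsilon_1,\dots,\varepsilon_d$ with $\varepsilon_l^2=0$. Its elements are $u=\sum_{S\subseteq[d]}u_S\varepsilon_S$, where $\varepsilon_S=\prod_{l\in S}\varepsilon_l$. Analytic functions act on $\mathcal A$ through their Taylor series at $u_\emptyset$, which terminates. Define
$$s=\sum_{l=1}^d\varepsilon_l,\qquad \operatorname{ev}(u)=\sum_S\frac{(d-|S|)!}{d!}\,u_S.$$
Let $\operatorname{Sym}u$ be the average of $u$ over all permutations of the generators. These operations apply entrywise to vectors and matrices.

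We attach $\varepsilon_l$ to the $l$-th batch of data. The relation $\varepsilon_l^2=0$ deletes every product of a batch with itself, which is the source of plug-in bias. The map $\operatorname{ev}$ turns the result back into a number.

Moreover, $\operatorname{ev}$ almost annihilates multiples of $1-s$, and $\operatorname{Sym}u-\operatorname{ev}u$ is such a multiple (Lemma A.1). Subtracting a term of this form therefore costs almost no bias. We use this freedom to keep all Taylor coefficients small in the maximum norm.

## 5 Efficient statistical inference

### 5.1 Estimator

Fix $\alpha\in(0,1/2]$ and set
$$\omega=\sigma'(B+1),\quad d=\lceil2\log n\rceil,\quad T=\lceil4\omega^{-1}\log n\rceil+1,\quad m=\Big\lfloor\frac{\alpha n}{(T+1)(d+1)}\Big\rfloor.$$
Shuffle the observations uniformly at random and cut them into blocks. We identify each block with its empirical average. For each $t=0,\dots,T$, we reserve a reference block $Q_t$ and a list $D_t$ of $d$ batches, all of size $m$. The remaining $n_*\ge(1-\alpha)n$ observations form the main block $P_*$.

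Let $G=Q_0[zz^\top]^{-1}$. Let $\operatorname{Proj}$ be the projection, in the norm $(v^\top G^{-1}v)^{1/2}$, onto
$$\mathcal K=\{b:\max_{z\in\mathcal Z}|z^\top b|\le B+1\}.$$
If a required inverse does not exist, we output zero.

**Stage 1: Re-centered descent.** We construct vectors $b_t\in\mathcal K$ and maps $\Gamma_t$ that send a list of batches $D=(P_1,\dots,P_d)$ to $\mathcal A^p$. Start with $b_0=0$ and $\Gamma_0\equiv0$, and write $H_t=Q_t[zz^\top\sigma'(z^\top b_t)]$. For $t<T$, define
$$\Phi_t(D)=\Gamma_t(D)+G\sum_l\varepsilon_lP_l\big[z\{y-\sigma(z^\top\Gamma_t(D))\}\big]-(1-s)GH_t\Gamma_t(D), \tag{2}$$
$$b_{t+1}=\operatorname{Proj}\big(\operatorname{ev}\Phi_t(D_t)\big),\qquad \Gamma_{t+1}(D)=\Phi_t(D)-\operatorname{Sym}\Phi_t(D_t)+b_{t+1}. \tag{3}$$

**Stage 2: One-step correction.** With $\Gamma=\Gamma_T(D_T)$, set
$$\Delta=H_T^{-1}P_*\big[z\{y-\operatorname{ev}\sigma(z^\top\Gamma)\}\big],\qquad \hat\beta=\operatorname{ev}\Gamma+\Delta. \tag{4}$$

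An element of $\mathcal A$ has $2^d\le2n^{1.4}$ coefficients, and (2) is evaluated only at $D_t,\dots,D_T$. The estimator thus needs $T$ convex quadratic programs and polynomially many arithmetic operations and evaluations of $\sigma$.

### 5.2 Main result

**Theorem 5.1 (Efficient inference under a leverage condition).** *Assume (1) and either (F) or (R). There are $c,C>0$, depending only on $B$, such that the following holds if $hL^6\le c\alpha^2$. For every $a\in\mathbb R^p$, with probability at least $1-e^{-10L}$,*
$$\big|a^\top(\hat\beta-\beta)-P_*\phi_a\big|\le C\,\frac{\sqrt h\,L^3}{\alpha}\sqrt{\frac{a^\top\Sigma^{-1}a}{n}} \tag{5}$$
*and $\max_{z\in\mathcal Z}|z^\top(b_T-\beta)|\le C\sqrt{hL^3/\alpha}$.*

*Proof.* See Appendix A.2. ∎

For confidence intervals, we use the sandwich estimator
$$\hat V_a=n_*^{-1}a^\top H_T^{-1}P_*\big[zz^\top\{y-\sigma(z^\top b_T)\}^2\big]H_T^{-1}a.$$
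In asymptotic statements, $B$ is fixed, while the design, $p$, $\beta$ and $a$ may vary with $n$.

**Corollary 5.2 (Confidence intervals).** *Suppose that $\Omega\succeq c_0\Sigma$ for a fixed $c_0>0$, which always holds for binary labels. If $hL^6\to0$ and $\alpha=(hL^6)^{1/4}$, then for all $a\neq0$,*
$$a^\top(\hat\beta-\beta)/\sqrt{V_a}\rightsquigarrow\mathcal N(0,1),\qquad \hat V_a/V_a\to1\ \text{in probability}.$$
*If $hL^7\to0$ and $\alpha=(hL^7)^{1/4}$, then for any $J\le n^2$ contrasts and fixed $\gamma\in(0,1)$, the intervals $a^\top\hat\beta\pm\{2\hat V_a\log(2J/\gamma)\}^{1/2}$ have simultaneous coverage at least $1-\gamma-o(1)$.*

**Corollary 5.3 (Arbitrary comparison graphs).** *Consider the BT model with binary labels on a connected multigraph with $n$ comparisons, and assume (1). Let $R_{jk}$ be the effective resistance between $j$ and $k$ when each comparison is a unit resistor. Suppose that $R_{jk}\le c/\log^6n$ for all compared pairs, with $c$ small depending on $B$. For $\alpha=1/2$, with probability at least $1-n^{-7}$,*
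$$|(\hat\beta_j-\hat\beta_k)-(\beta_j-\beta_k)|\le C\sqrt{R_{jk}\log n}\qquad\text{for all }j,k.$$
*If the largest resistance of a compared pair is $o(\log^{-6}n)$, Corollary 5.2 gives efficient intervals for every score difference.*

*Proofs.* See Appendix A.3. ∎

**Interpretation.** Balanced designs may have $p=o(n/\log^6n)$ parameters. In Corollary 5.3, there is no condition on the spectral gap, the diameter or the ratio of degrees. Each pair may be compared at most once, and the conclusion includes pairs that never meet.

### 5.3 Nonlinear ranking scores

Fix $K$ and a known distribution $\nu$ on a prompt pool. Let $Z_x$ have rows $z(x,j,k)^\top$ for $j\ne k$, with all $z(x,j,k)\in\mathcal Z$. A coordinate of a GARS has the form
$$\theta=\sum_x\nu(x)F(Z_x\beta).$$
For the Borda, BT-projection and Rank Centrality scores of Frauen et al. (2026), $F$ is a real-analytic function of the logits. Define
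$$a(b)=\sum_x\nu(x)Z_x^\top\nabla F(Z_xb),\qquad \hat\theta=\sum_x\nu(x)\operatorname{ev}F(Z_x\Gamma)+a(b_T)^\top\Delta.$$

**Theorem 5.4 (GARS without the $n^{-1/4}$ rate).** *Let $F$ be real-analytic, and suppose that $\sum_x\nu(x)Z_x^\top Z_x\preceq\kappa^2\Sigma$. Under the conditions of Theorem 5.1, with constants that also depend on $F$, with probability at least $1-e^{-10L}$,*
$$|\hat\theta-\theta-P_*\phi_{a(\beta)}|\le C\,\frac{\sqrt h\,L^3}{\alpha}\,\frac{\kappa}{\sqrt n}.$$

*Proof.* See Appendix A.2. ∎

For bounded $\kappa$, the estimator is thus asymptotically linear with the efficient influence function, even when the nuisance error $\sqrt{p/n}$ is as large as $\log^{-4}n$.

### 5.4 Necessity of the leverage condition

In contrast to least squares, $h\to0$ does not suffice.

**Theorem 5.5 (Lower bound).** *Consider the BT model on a path of $K$ models with $1\le m_0\le(\log K)/8$ binary comparisons per edge, so that $h=1/m_0$. Let $B=\log3$ and $\theta=\beta_1-\beta_K$. There is a universal $c>0$ such that, for large $K$,*
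$$\inf_{\tilde\theta}\ \sup_{\beta\text{ satisfying (1)}}\ \mathbb P\big(|\tilde\theta-\theta|\ge cK^{3/4}\big)\ge1/3,$$
*whereas the Cramér–Rao standard error is $O(\sqrt{K/m_0})$.*

*Proof.* See Appendix A.4. ∎

## 6 Optimal preference data acquisition

Suppose that we can request independent Bernoulli$(\sigma(z^\top\beta))$ labels at unit cost for any $z\in\mathcal Z$, where $\mathcal Z$ spans $\mathbb R^p$. For a labeling policy $\pi$ on $\mathcal Z$ and scores $a_1^\top\beta,\dots,a_J^\top\beta$, the A-optimality criterion is
$$\Psi(\pi)=\sum_ja_j^\top H(\pi)^{-1}a_j,\qquad H(\pi)=\sum_z\pi(z)\sigma'(z^\top\beta)zz^\top.$$
Let $\Psi^*$ be its infimum over policies with invertible $H(\pi)$. This oracle value depends on the unknown $\beta$.

**Theorem 6.1 (Oracle variance at a nearly linear budget).** *Assume (1) and $pL^6/n\to0$. There is a two-round procedure with $n$ labels such that each $a_j^\top(\hat\beta-\beta)/\sqrt{V_j}$ is asymptotically standard normal, with variances satisfying*
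$$\sum_jV_j\le(1+o_P(1))\,\Psi^*/n.$$

*Proof.* See Appendix A.5. ∎

**Interpretation.** For a BT leaderboard, $n\gg K\log^6K$ labels suffice to reach the oracle variance. Almost all model pairs may remain unlabeled.

## 7 Discussion

**Limitations and future work.** The critical leverage lies between orders $\log^{-6}n$ and $\log^{-1}n$, and we do not determine the exponent. The features must be fixed before the labels are seen, so arbitrary learners trained on the same labels are not covered. Under misspecification, the targets are functions of the projection parameter. The constants and the running time are large, and we report no experiments.

**Conclusion.** The quadratic sample-size requirement of maximum likelihood and first-order debiasing can be avoided. Up to logarithmic factors, the leverage condition that suffices for least squares also suffices for efficient inference from preference data.

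## A Theoretical results

### A.1 Setup

**Normalization.** Constants $C$ depend only on $B$, and on $F$ or $c_0$ where these appear. The estimator is equivariant under invertible linear maps of the features, so we take $\Sigma=I$. Write $|\cdot|$ for the Euclidean and operator norms, and put $\Lambda=nh$. Then $1\le p\le\Lambda\le n$, $|z|\le\sqrt\Lambda$ on $\mathcal Z$, and $|v|\le\max_z|z^\top v|$ for every $v$.

Set $\delta=\sqrt{\Lambda L/m}$. Since $\alpha n/(CL^2)\le m\le n$,
$$\frac{\sqrt\Lambda}{n}\le\delta\le C\sqrt{\frac{hL^3}{\alpha}},\qquad \frac1n\le\delta\sqrt{\frac Lm}\le\frac{C\sqrt h\,L^3}{\alpha\sqrt n}. \tag{6}$$
By choosing $c$ small, we can make $\delta$ smaller than any required constant.

**Norms.** Let $r=e^2/d$. For a scalar, vector or matrix $u$ over $\mathcal A$, set $\|u\|=\sum_Sr^{|S|}|u_S|$. For an $\mathcal A$-valued function $f$, set $\|f\|_\infty=\sum_Sr^{|S|}\sup|f_S|$. Both norms are submultiplicative, and $\|s\|=e^2$. For $u\in\mathcal A^p$, set
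$$\|u\|_{\mathcal Z}=\sum_Sr^{|S|}\max_{z\in\mathcal Z}|z^\top u_S|,\qquad\text{so that}\qquad\|u\|\le\|u\|_{\mathcal Z}\le\sqrt\Lambda\,\|u\|.$$

The functions $\sigma$ and $\sigma'$ are bounded and holomorphic on a strip containing $|\operatorname{Im}t|\le1$. Cauchy's estimates give
$$\|\sigma(f)-\sigma(f_\emptyset)\|_\infty+\|\sigma'(f)-\sigma'(f_\emptyset)\|_\infty\le C\|f-f_\emptyset\|_\infty \tag{7}$$
whenever $\|f-f_\emptyset\|_\infty\le1/2$. The identity $\sigma(u)-\sigma(v)=(u-v)\int_0^1\sigma'(v+\lambda(u-v))\,d\lambda$ holds in $\mathcal A$, by Taylor expansion of the scalar identity.

**Lemma A.1.** *For every scalar, vector or matrix $u$ over $\mathcal A$:*

*(a) $|\operatorname{ev}u|\le\|u\|$;*

*(b) $|\operatorname{ev}((1-s)u)|\le e^{-d}\|u\|$;*

*(c) $\operatorname{Sym}u-\operatorname{ev}u=(1-s)w$ for some $w$ with $\|w\|\le e^{d/2}\|u\|$.*

*Proof.* We have $d!/(d-j)!\ge(d/e)^j$. Hence $0<\operatorname{ev}\varepsilon_S\le e^{-|S|}r^{|S|}$, which gives (a).

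If $S\ne[d]$, then $s\varepsilon_S$ is a sum of $d-|S|$ monomials of degree $|S|+1$, so $\operatorname{ev}(s\varepsilon_S)=\operatorname{ev}\varepsilon_S$. Therefore $\operatorname{ev}((1-s)u)=u_{[d]}/d!$, which gives (b).

For (c), note that $s^j=j!\sum_{|S|=j}\varepsilon_S$ and $\operatorname{ev}s^j=1$ for $j\le d$. Thus $\operatorname{Sym}u=\sum_{j\le d}c_js^j$, where $\sum_jc_j=\operatorname{ev}u$ and $\sum_j|c_j|\|s^j\|\le\|u\|$. Take $w=-\sum_jc_j\sum_{k=1}^js^{j-k}$. Since $\|s^{j-k}\|/\|s^j\|\le r^{-k}/k!$, we get $\|w\|\le e^{1/r}\|u\|\le e^{d/2}\|u\|$. ∎

**Concentration.** We use two standard matrix inequalities (Tropp, 2012; Gross & Nesme, 2010).

- Consider $k$ positive semidefinite $p\times p$ matrices of norm at most $\Lambda$, either independent or sampled without replacement from a finite collection. If their average $\bar X$ satisfies $|\mathbb E\bar X|\le2$, then $\mathbb P(|\bar X-\mathbb E\bar X|>t)\le2p\,e^{-kt^2/(C\Lambda)}$ for $t\le1$.
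- For fixed symmetric $X_i$ and independent uniform signs, $\mathbb P(|\sum_i\pm X_i|>t|\sum_iX_i^2|^{1/2})\le2p\,e^{-t^2/2}$.

For a block $P$, write $\xi(P)=P[z\{y-\sigma(z^\top\beta)\}]$. Given any constant $C'$, we can choose $C$ so that each application of the following bounds fails with probability at most $e^{-C'L}$.

**(C1)** For every block $P$, we have $|P[zz^\top]-I|\le C\delta$ and $|P[zz^\top\sigma'(z^\top\beta)]-H|\le C\delta$.

**(C2)** Let $P,P'$ be distinct blocks of size $m$. Let $f$ and $g$ be real functions determined by the other blocks, with $|g|\le1$. Then
$$|(P-P')f|\le C\sqrt{L/m}\,\{(P+P')f^2\}^{1/2},\qquad|(P-P')[zz^\top g]|\le C\delta.$$

**(C3)** If $v\in\mathbb R^p$ is determined by the blocks other than $P$, then $|v^\top\xi(P)|\le C|v|\sqrt{L/m}$.

The first matrix inequality gives (C1). In particular, $P[zz^\top]\preceq2I$ and $|G-I|\le C\delta$.

For (C2), pair the $i$-th observations of $P$ and $P'$. The shuffled sample is exchangeable, so swapping any set of pairs preserves its law and leaves $f$ and $g$ unchanged. We may therefore insert independent signs. Hoeffding's inequality gives the first bound. The second matrix inequality gives the other, since the squared matrix differences sum to at most $2\Lambda m(P+P')[zz^\top]\preceq8\Lambda mI$.

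For (C3), condition on the shuffle and on the other blocks. The summands are independent, centered and bounded by $\sqrt\Lambda|v|$. Their average variance is at most $2|v|^2$. Under (F), this uses (C1), which depends only on the shuffle. Bernstein's inequality now applies.

Apart from an average over permutations in Step 2, we use these bounds $e^{O(L)}$ times, and we work on the event that they all hold.

**Adaptedness.** Put $\mathcal D_t=\{D_t,\dots,D_T\}$. The maps $\Gamma_t$ and $\Phi_t$ are constructed without using the lists in $\mathcal D_t$. Call an object computed from a list $D$ *adapted* if, for each $S$, its coefficient of $\varepsilon_S$ does not depend on the batches $P_l$ with $l\notin S$. Sums, products and analytic functions preserve this property. Induction on (2) and (3) gives the following for $D\in\mathcal D_t$:

- $\Gamma_t(D)$ and $\Phi_t(D)$ are adapted.
- Permuting the batches of $D$ permutes the generators in $\Gamma_t(D)$ and $\Phi_t(D)$.
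- $\Gamma_t(D)_\emptyset=b_t$.

Write $\xi=\sum_l\varepsilon_l\xi(P_l)$. If $v\in\mathcal A^p$ is adapted, then $\operatorname{ev}(\varepsilon_lv)$ does not depend on $P_l$ and has norm at most $r\|v\|$. Hence (C3) gives
$$|\operatorname{ev}(v^\top\xi)|=\Big|\sum_l\operatorname{ev}(\varepsilon_lv)^\top\xi(P_l)\Big|\le C\|v\|\sqrt{L/m}. \tag{8}$$

### A.2 Proof of Theorems 5.1 and 5.4

**Step 1: Contraction.** Let $t<T$ and $D\in\mathcal D_t$. Let $g:\mathcal Z\to\mathcal A$ have constant coefficient
$$g_\emptyset(z)=\sigma'(z^\top b_t)\qquad\text{or}\qquad g_\emptyset(z)=\int_0^1\sigma'\big(z^\top\beta+\lambda z^\top(b_t-\beta)\big)\,d\lambda.$$
Both functions take values in $[\omega,1/4]$, and neither depends on $Q_t$ or $D$. Define
$$M_t[g]=I-(1-s)\,G\,Q_t[zz^\top g_\emptyset]-G\sum_l\varepsilon_lP_l[zz^\top g].$$
Its constant coefficient is $I-GQ_t[zz^\top g_\emptyset]$, which has norm at most $1-\omega+C\delta$ by (C1). The remaining part is
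$$-G\sum_l\varepsilon_l\big\{(P_l-Q_t)[zz^\top g_\emptyset]+P_l[zz^\top(g-g_\emptyset)]\big\}.$$
By (C2) and $|P_l[zz^\top g_S]|\le2\sup|g_S|$,
$$\|M_t[g]-M_t[g]_\emptyset\|\le C(\delta+\|g-g_\emptyset\|_\infty). \tag{9}$$
Thus $\|M_t[g]\|\le1-\omega/2$ whenever $\|g-g_\emptyset\|_\infty$ is below a small constant.

**Step 2: Control in the maximum norm.** We claim that, for a constant $C_1$,
$$\|\Gamma_t(D)-b_t\|_{\mathcal Z}\le C_1\delta\qquad\text{for all }t\le T,\ D\in\mathcal D_t. \tag{10}$$
This is trivial for $t=0$. Assume that it holds up to time $t<T$. We use this assumption only to bound the left side by a small constant, so the constants below do not depend on $C_1$. Since $|P_l[zf]|\le\sqrt2\sup|f|$ for real $f$, (2) and (7) give
$$\|\Phi_t(D)\|\le C\qquad(D\in\mathcal D_t). \tag{11}$$

Fix $D\in\mathcal D_{t+1}$, and let $D'=(P'_1,\dots,P'_d)$ be a fixed reordering of $D_t$. Set $U_0=0$ and $U_{k+1}=\Phi_k(D)-\Phi_k(D')$ for $k\le t$. The shifts in (3) cancel, so $U_k=\Gamma_k(D)-\Gamma_k(D')$ for $k\le t$. Define
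$$f_k=y-\sigma(z^\top\Gamma_k(D')),\qquad \tilde g_k=\int_0^1\sigma'\big(z^\top\Gamma_k(D')+\lambda z^\top U_k\big)\,d\lambda.$$
Subtracting the two instances of (2) gives
$$U_{k+1}=M_k[\tilde g_k]\,U_k+G\sum_l\varepsilon_l(P_l-P'_l)[zf_k].$$
With $W_k=M_t[\tilde g_t]\cdots M_{k+1}[\tilde g_{k+1}]\,G$, it follows that
$$U_{t+1}=\sum_{k\le t}\sum_l\varepsilon_lW_k(P_l-P'_l)[zf_k].$$
The induction hypothesis, (7) and Step 1 give $\|f_k\|_\infty\le2$ and $\|W_k\|\le2(1-\omega/2)^{t-k}$.

For $z_0\in\mathcal Z$, the coefficient of $\varepsilon_S$ in $z_0^\top U_{t+1}$ is $\sum_{l\in S}(P_l-P_l')\psi_{S,l}$, where
$$\psi_{S,l}(z,y)=\sum_k\big(z_0^\top W_kz\,f_k(z,y)\big)_{S\setminus\{l\}}.$$
By adaptedness in both lists, $\psi_{S,l}$ depends on neither $P_l$ nor $P'_l$, so (C2) applies to it. By (C1) and Minkowski's inequality,
$$\{(P_l+P'_l)\psi_{S,l}^2\}^{1/2}\le2\sqrt\Lambda\sum_k\ \sum_{S_1\sqcup S_2=S\setminus\{l\}}|(W_k)_{S_1}|\,\sup|(f_k)_{S_2}|.$$
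This bound does not depend on $z_0$. Multiplying by $r^{|S|}$ and summing over $S$ and $l\in S$ yields
$$\|U_{t+1}\|_{\mathcal Z}\le C\delta\,dr\sum_k\|W_k\|\,\|f_k\|_\infty\le C\delta. \tag{12}$$

By (3), $\Gamma_{t+1}(D)-b_{t+1}$ is the average of $U_{t+1}$ over the $d!$ reorderings of $D_t$. For each reordering, the $e^{O(L)}$ applications of (C2) to the functions $\psi_{S,l}$ hold with probability at least $1-e^{-C'L}$, where $C'$ is as large as we wish. By Markov's inequality, they hold for all but a fraction $1/n$ of the reorderings, outside an event of probability $ne^{-C'L}$. For the exceptional reorderings, (11) gives $\|U_{t+1}\|_{\mathcal Z}\le C\sqrt\Lambda$. The average therefore has norm at most $C\delta+C\sqrt\Lambda/n\le C_1\delta$. This proves (10).

**Step 3: A linear representation.** For $D\in\mathcal D_t$, put
$$u_t=\Gamma_t(D)-\beta,\qquad g_t(z)=\int_0^1\sigma'(z^\top\beta+\lambda z^\top u_t)\,d\lambda,\qquad M_t=M_t[g_t].$$
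By (7), (9) and (10), we have $\|M_t\|\le1-\omega/2$ and $\|M_t-(M_t)_\emptyset\|\le C\delta$. Since $\sigma(z^\top\Gamma_t(D))=\sigma(z^\top\beta)+g_t(z)z^\top u_t$, equation (2) becomes
$$\Phi_t(D)-\beta=M_tu_t+G\xi+(1-s)\,G\big\{Q_t[zz^\top(g_t)_\emptyset]u_t-H_t\Gamma_t(D)\big\}. \tag{13}$$
The term in braces has norm at most $C$.

Let $v_t=b_{t+1}-\operatorname{ev}\Phi_t(D_t)\in\mathbb R^p$. For $D\in\mathcal D_{t+1}$, equations (3) and (11) and Lemma A.1(c) give
$$u_{t+1}=M_tu_t+G\xi+v_t+(1-s)w'_t,\qquad\|w'_t\|\le Ce^{d/2}.$$
Define $q_0=-\beta$, $A_0=0$, $w_0=0$ and
$$q_{t+1}=M_tq_t+v_t,\qquad A_{t+1}=M_tA_t+G,\qquad w_{t+1}=M_tw_t+w_t'.$$
Then $A_t$ is adapted, and
$$u_t=q_t+A_t\xi+(1-s)w_t,\qquad\|A_t\|\le C,\qquad\|w_t\|\le Ce^{d/2}. \tag{14}$$

**Step 4: The term $q_t$ decays geometrically.** Insert (14) into (13) at $D=D_t$ and apply $\operatorname{ev}$. This gives
$$\operatorname{ev}\Phi_t(D_t)=\beta+\zeta_t+\operatorname{ev}(M_tq_t).$$
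By Lemma A.1(b), $\zeta_t$ differs from $\operatorname{ev}((M_tA_t+G)\xi)$ by at most $Ce^{-d/2}\le C/n$. Applying (8) for each $z\in\mathcal Z$ shows that $\max_z|z^\top\zeta_t|\le C\delta\le1$.

Thus $\beta+\zeta_t$ belongs to $\mathcal K$, and the projection cannot increase the distance to this point. Its norm agrees with the Euclidean norm up to a factor $1+C\delta$, so
$$|\operatorname{ev}(M_tq_t)+v_t|=|b_{t+1}-\beta-\zeta_t|\le(1+C\delta)\,|\operatorname{ev}(M_tq_t)|. \tag{15}$$

The coefficient $(q_t)_\emptyset$ is the same for all $D\in\mathcal D_t$. Set
$$\rho_t=|(q_t)_\emptyset|,\qquad\gamma_t=\max_{D\in\mathcal D_t}\|q_t-(q_t)_\emptyset\|.$$
For every $D\in\mathcal D_t$, the constant coefficient of $M_tq_t$ has norm at most $(1-\omega/2)\rho_t$. The remaining part has norm at most $(1-\omega/2)\gamma_t+C\delta\rho_t$. Together with (15) and Lemma A.1(a), this gives
$$\gamma_{t+1}\le(1-\omega/2)\gamma_t+C\delta\rho_t,\qquad\rho_{t+1}\le(1-\omega/2+C\delta)\rho_t+3\gamma_t.$$
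For small $\delta$, the quantity $\rho_t+12\gamma_t/\omega$ therefore shrinks by a factor $1-\omega/4$ at each step. It starts at $|\beta|\le B$, so
$$\|q_t\|\le B/n\qquad(t=T-1,\,T). \tag{16}$$
In particular, $\max_z|z^\top(\operatorname{ev}\Phi_{T-1}(D_{T-1})-\beta)|\le C\delta$. The last projection is thus inactive, and
$$\max_z|z^\top(b_T-\beta)|\le C\delta. \tag{17}$$
By (6), this is the second assertion of Theorem 5.1.

**Step 5: The one-step correction.** Take $D=D_T$, $u=u_T$ and $g=g_T$. By (10) and (17), $\|u\|_{\mathcal Z}\le C\delta$, and hence $\|g-\sigma'(z^\top\beta)\|_\infty\le C\delta$. Using (C1), we get
$$|H_T-H|+\|P_*[zz^\top g]-H\|\le C\delta.$$
Since $H\succeq\omega I$, we also have $|H_T^{-1}-H^{-1}|\le C\delta$.

We treat both targets together. For $\theta=a^\top\beta$, set $\hat\theta=a^\top\hat\beta$, $\tilde a=\hat a=a$ and $\kappa=|a|$. For the GARS, set $a=a(\beta)$, $\hat a=a(b_T)$ and $\tilde a=\int_0^1a(\beta+\lambda u)\,d\lambda$.

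In the GARS case, Cauchy–Schwarz gives $|\sum_x\nu(x)Z_x^\top f(x)|\le\kappa\sup_x|f(x)|$ for real vector functions $f$. Also, $\nabla F$ extends holomorphically to a neighborhood of the cube $[-B-1,B+1]^{K(K-1)}$, so it satisfies the analogue of (7) for small perturbations. In both cases, therefore,
$$|a|\le C\kappa,\qquad|\hat a-a|+\|\tilde a-a\|\le C\kappa\delta.$$

The plug-in part of $\hat\theta$ equals $\theta+\operatorname{ev}(\tilde a^\top u)$. Hence (4) gives the exact identity
$$\hat\theta-\theta=\hat a^\top H_T^{-1}\xi(P_*)+\operatorname{ev}(E^\top u),\qquad E^\top=\tilde a^\top-\hat a^\top H_T^{-1}P_*[zz^\top g].$$
The vector $E$ is adapted to $D_T$, and $\|E\|\le C\kappa\delta$. Substitute (14), and bound its three terms by (16), (8) and Lemma A.1(b), respectively:
$$|\operatorname{ev}(E^\top u)|\le C\kappa\delta\big(n^{-1}+\sqrt{L/m}+e^{-d/2}\big)\le C\kappa\delta\sqrt{L/m}.$$

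Finally, $H_T^{-1}\hat a-H^{-1}a$ does not depend on $P_*$ and has norm at most $C\kappa\delta$. By (C3),
$$|\hat a^\top H_T^{-1}\xi(P_*)-P_*\phi_a|\le C\kappa\delta\sqrt{L/m}.$$
Both theorems now follow from (6) and a union bound. ∎

### A.3 Proof of Corollaries 5.2 and 5.3

Normalize $|a|=1$. Let $\Omega_*$ be the conditional mean, given the shuffle, of $P_*[zz^\top\{y-\sigma(z^\top\beta)\}^2]$. By the first matrix inequality, this matrix is within $C\delta$ of $\Omega_*$, and $|\Omega_*-\Omega|\le C\delta$. Replacing $\beta$ by $b_T$ changes the matrix by at most $C\delta$, by (17).

Consequently, the conditional variance $V_a^*$ of $P_*\phi_a$ satisfies, uniformly in $a$,
$$V^*_a\asymp1/n,\qquad\hat V_a/V_a^*=1+O(\delta),\qquad V_a^*/V_a=1+O(\delta+\alpha).$$
Given the shuffle, $P_*\phi_a/\sqrt{V_a^*}$ is a sum of independent centered terms bounded by $C\sqrt h$. It is asymptotically standard normal by Lindeberg's theorem. The standardized remainder in (5) is $O(\sqrt hL^3/\alpha)=o(1)$. This proves the first part of Corollary 5.2.

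For the second part, let $t=\sqrt{2\log(2J/\gamma)}=O(\sqrt L)$. The preceding estimates hold for all $J$ contrasts with probability $1-o(1)$. On this event, an interval can fail only if its standardized linear term exceeds $t-C\delta t-C\sqrt hL^3/\alpha$ in absolute value. By Bernstein's inequality, this has probability at most
$$2\exp\Big\{-\frac{t^2}{2}+O\Big(\delta L+\frac{\sqrt h\,L^{7/2}}{\alpha}\Big)\Big\}=(1+o(1))\frac\gamma J.$$
A union bound completes the proof of Corollary 5.2.

In the BT model, $n\Sigma$ is the grounded graph Laplacian. Hence $a^\top(n\Sigma)^{-1}a=R_{jk}$ for $a=e_j-e_k$, and $h$ is the largest resistance of a compared pair. Bernstein's inequality gives $|P_*\phi_a|\le C\sqrt{R_{jk}L}$ with probability at least $1-e^{-10L}$. Combining this with (5) and a union bound over at most $n^2$ pairs proves Corollary 5.3. ∎

### A.4 Proof of Theorem 5.5

We use moment matching, as in Lepski et al. (1999). Let $k$ be the odd integer with $m_0<k\le m_0+2$. Give the point $\mu_l=1/4+l/(2k)$ weight $2^{1-k}\binom kl$, for $l=0,\dots,k$. The even and the odd indices define two probability distributions on $[1/4,3/4]$. Their moments agree up to order $k-1$, because a $k$-th finite difference annihilates polynomials of lower degree.

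For odd $k$,
$$\operatorname{logit}^{(k)}(\mu)=(k-1)!\,\{\mu^{-k}+(1-\mu)^{-k}\}\ge(k-1)!\,2^{k+1}.$$
By the mean value theorem for finite differences, the two means of $\operatorname{logit}\mu$ differ by
$$\eta\ge2^{1-k}(2k)^{-k}(k-1)!\,2^{k+1}\ge\frac{4}{k(2e)^k}\ge c'K^{-1/4}.$$

Draw the $K-1$ edge probabilities independently from one of these two distributions. Every draw defines BT scores that satisfy (1). The likelihood of each edge is a polynomial of degree $m_0$ in its win probability. The two priors therefore induce the same law of the data.

The target $\theta$ is the sum of the edge logits. Its prior means differ by $(K-1)\eta$, while its prior variances are $O(K)$. By Chebyshev's inequality, it lies within $(K-1)\eta/4$ of its prior mean with probability $1-o(1)$. Under one of the two priors, any estimator thus has error at least $(K-1)\eta/4$ with probability at least $1/2-o(1)$.

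Finally, the Cramér–Rao variance is $\sum_{\text{edges}}\{m_0\mu(1-\mu)\}^{-1}=O(K/m_0)$. ∎

### A.5 Proof of Theorem 6.1

By Kiefer & Wolfowitz (1960), there is a distribution $\pi_0$ on $\mathcal Z$ with $\max_zz^\top(\mathbb E_{\pi_0}zz^\top)^{-1}z=p$. Set $\alpha=(pL^6/n)^{1/4}$.

In the first round, draw $\lceil\alpha n\rceil$ labeled comparisons i.i.d. from $\pi_0$. The leverage is at most $p/(\alpha n)$, so $hL^6/\alpha^2\le\alpha\to0$. Theorem 5.1 yields an estimate $\tilde b$ with $\max_z|z^\top(\tilde b-\beta)|=o_P(1)$.

Let $\tilde H(\pi)$ and $\tilde\Psi(\pi)$ be computed with $\tilde b$ in place of $\beta$. Since $\log\sigma'$ is 1-Lipschitz,
$$(1-o_P(1))H(\pi)\preceq\tilde H(\pi)\preceq(1+o_P(1))H(\pi)$$
simultaneously for all $\pi$. Choose $\tilde\pi$ that minimizes $\tilde\Psi$ up to a factor $1+\alpha$. Then $\Psi(\tilde\pi)\le(1+o_P(1))\Psi^*$.

In the second round, draw the remaining $n_2=(1-o(1))n$ comparisons from $\hat\pi=(1-\alpha)\tilde\pi+\alpha\pi_0$, and compute $\hat\beta$ from them. The leverage is at most $p/(\alpha n_2)$, so again $hL^6/\alpha^2\to0$. Conditionally on the first round, Appendix A.3 gives asymptotic normality with $V_j=a_j^\top H(\hat\pi)^{-1}a_j/n_2$. Since $H(\hat\pi)\succeq(1-\alpha)H(\tilde\pi)$, these variances sum to at most $(1+o_P(1))\Psi^*/n$. ∎
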